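# On the copulas for which a kernel estimator of the conditional copula escapes the bias due to the margins

Claude

*Autonomous unpublished manuscript*

**Abstract** The plain kernel estimator of a conditional copula is known to be biased when the covariate moves the marginal distributions. This note asks whether the covariate can move both margins and still cause no bias. The conditional copula is taken to be constant near the point of interest. Suppose that the rates at which the margins move are Hölder continuous of order 1/2, and are analytic and nonzero at interior quantile levels. Then, apart from two degenerate cases, the bias of order $h^2$ vanishes for exactly one copula, which is built from two martingales driven by the same Brownian motion. Every other copula, smooth or not, has a bias of order at least $h^2$. For a fixed bandwidth, all the copulas with no bias are described. In smooth location models with exchangeable errors and nonzero slopes of different absolute values, the bias of order $h^2$ vanishes only for normal errors with one specific correlation. The consequences for the estimator are derived under strong mixing.

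**Keywords** α-mixing processes · bias · conditional copula · hypoelliptic diffusion · kernel estimation

## 1 Introduction

Let $(Y_1,Y_2)$ be a random pair and $X$ a real covariate. Write $H_x$ for the distribution function of the pair given $X=x$, and $F_{1x},F_{2x}$ for its margins, assumed continuous. Following [11], the conditional copula is the unique copula $C_x$ such that

$$H_x(y_1,y_2)=C_x\{F_{1x}(y_1),F_{2x}(y_2)\}.$$

Two kernel estimators of $C_x$ were introduced in [8]. The first, $C_{xh}$, is the copula of a kernel estimate of $H_x$ with bandwidth $h$. The second, $\widetilde C_{xh}$, applies the same recipe after each response has been replaced by its estimated conditional rank. Their limit laws were obtained in [15] for independent data and in [2] for strongly mixing data. The two limits have the same covariance, but only the mean of the first involves the way in which the margins depend on $x$. Accordingly, in the simulations of [2], the first estimator has a large bias when the covariate acts strongly on the margins and a small one when it acts weakly.

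This note asks whether that bias is unavoidable. *Given the action of the covariate on the margins, for which copulas does it cause no bias?* To isolate the part played by the margins, one assumes that $C_z=C$ for $z$ near $x$. This is a local form of the simplifying assumption (see [12]), and it holds in all the simulations of [2].

The main result is that there is exactly one such copula. Let $a_j(u)$ be the derivative of $z\mapsto F_{jz}\{F_{jx}^{-1}(u)\}$ at $x$. Suppose that $a_1,a_2$ are Hölder continuous of order 1/2 on $[0,1]$, and are analytic and without zeros on $(0,1)$. Apart from two degenerate cases, the bias is $o(h^2)$ on compact subsets of $(0,1)^2$ if and only if $C$ equals

$$C^\star(u_1,u_2)=u_1u_2+\mathrm E\int_0^\infty a_1(U_{1t})\,a_2(U_{2t})\,\mathrm dt, \tag{1}$$

where $\mathrm dU_{jt}=a_j(U_{jt})\,\mathrm dW_t$, $U_{j0}=u_j$, and $W$ is a single Brownian motion. The competing copulas need not be smooth. The four simulation designs of [2] all fall in the degenerate cases, so they could not reveal the phenomenon.

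The closest earlier result is the bias formula of [15], which is expressed in terms of derivatives of a given model. I am not aware of a determination of the models for which it vanishes. Conditional, partial and unconditional copulas are compared in [7] and, more recently, in [10]. The operator used below is a case of the product of copulas in [5]. Fixed points of transformations of copulas are studied in [1] and [6]; the self-similar copulas of [6] correspond to a discrete covariate with conditional margins that are uniform on subintervals. The study of stationary laws through iterated random monotone maps goes back to [4].

Throughout, the data are $n$ observations of a stationary process $\{(Y_{1t},Y_{2t},X_t)\}_{t\in\mathbb Z}$. Its mixing coefficient $\alpha(r)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined up to time $0$ and events $B$ determined from time $r$ on. The supremum norm is written $\|\cdot\|$.

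Section 2 treats a fixed bandwidth and Section 3 a vanishing one. Section 4 deals with location models, where the question leads to a characterization of the normal law. Section 5 returns to the autoregressive model of [2]. The assumptions and the proofs of the lemmas are gathered in the Appendix.

## 2 Investigation of the bias for a fixed bandwidth

### 2.1 Description of the estimator and of its target

Let $K$ be a kernel, and put $Z_i=(X_i-x)/h$ and $S_{n,\ell}=(nh)^{-1}\sum_{i=1}^n Z_i^\ell K(Z_i)$. The local linear estimator of $H_x$ is

$$H_{xh}(y_1,y_2)=\frac1{nh}\sum_{i=1}^nK(Z_i)\,\frac{S_{n,2}-Z_iS_{n,1}}{S_{n,0}S_{n,2}-S_{n,1}^2}\;\mathbb I(Y_{1i}\le y_1,Y_{2i}\le y_2).$$

If $F_{1xh},F_{2xh}$ are its margins, then $C_{xh}(u_1,u_2)=H_{xh}\{F_{1xh}^{-1}(u_1),F_{2xh}^{-1}(u_2)\}$, where inverses are left-continuous.

Let $f_X$ be the density of $X$ and $s_\ell=\int z^\ell K(z)f_X(x+hz)\,\mathrm dz$. The population version of the weights is

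$$w_h(z)=K(z)f_X(x+hz)\,\frac{s_2-zs_1}{s_0s_2-s_1^2}.$$

Under Assumption $\mathcal A_1$, $w_h/K\to1$ uniformly on $\{K>0\}$ as $h\to0$. Fix $h_0$ such that $[x-h_0,x+h_0]$ lies in the neighborhood $J$ of that assumption and $s_2\ge2|s_1|$ for all $h\le h_0$. Only such bandwidths are considered. Then $w_h$ is a probability density with mean zero.

Let $Z$ have density $w_h$ and put $\xi=x+hZ$. The function estimated by $H_{xh}$ is the mixture $\overline H=\mathrm E(H_\xi)$, whose margins are $\overline F_j=\mathrm E(F_{j\xi})$. For $u\in(0,1)$, let

$$A_j(z,u)=F_{jz}\{\overline F_j^{-1}(u)\},$$

and set $A_j(z,0)=0$ and $A_j(z,1)=1$. These functions are nondecreasing in $u$, and

$$\mathrm E\{A_j(\xi,u)\}=u. \tag{2}$$

The copula of $\overline H$ is

$$T_hC(u_1,u_2)=\mathrm E\left[C\{A_1(\xi,u_1),A_2(\xi,u_2)\}\right]. \tag{3}$$

Equation (3) defines a linear operator on bounded measurable functions. It maps copulas to copulas, preserves order, does not increase $\|\cdot\|$, and depends on the model only through $f_X$ and the conditional margins. The next lemma shows that $T_hC$ is the target of the estimator.

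**Lemma 1** *Suppose that Assumptions $\mathcal A_1$ and $\mathcal A_4$ hold. If $h=h_n\le h_0$ and $nh\to\infty$, then*

$$\|C_{xh}-T_hC\|=O_{\mathbb P}\{(nh)^{-1/2}\log^2(nh)\}.$$

In the sequel, the *bias* is the function $T_hC-C$, and $C$ is called *neutral* at bandwidth $h$ if $T_hC=C$.

### 2.2 The neutral copulas

Let $\mathcal S_j=\{u\in[0,1]:A_j(\xi,u)=u\text{ a.s.}\}$. Its interior points are the levels at which the $j$-th conditional quantile is unaffected by the covariate within the window.

**Proposition 1** *Suppose that Assumption $\mathcal A_1$ holds, and fix $h\le h_0$.*

*(i) For each copula $C$, exactly one neutral copula agrees with $C$ on $\mathcal S_1\times\mathcal S_2$. It is the uniform limit of the iterates $T_h^kC$.*

*(ii) There is a single neutral copula if and only if $\mathcal S_1=\{0,1\}$ or $\mathcal S_2=\{0,1\}$.*

*(iii) Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. A copula $C$ is neutral if and only if $C(\overline F_1,\overline F_2)$ is a stationary distribution of the recursion*

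$$Y_{jt}=F_{j\xi_t}^{-1}\{\overline F_j(Y_{j,t-1})\},\qquad j=1,2.$$

Suppose that the neutral copula is unique, and call it $C_h^\star$. Then $\|T_hC-C_h^\star\|\le\|C-C_h^\star\|$, so smoothing never moves a copula away from $C_h^\star$. Moreover, $T_hC\ge C$ implies $C\le C_h^\star$, as one sees by iterating. Thus $C_h^\star$ is the largest copula whose bias is everywhere nonnegative.

Uniqueness fails in a pure volatility model $Y_j=\sigma_j(X)\varepsilon_j$, where the errors have positive densities and median zero and neither $\sigma_j(\xi)$ is a.s. constant. There $\mathcal S_j=\{0,1/2,1\}$, and there is one neutral copula for each value of $C(1/2,1/2)$.

### 2.3 Proof of Proposition 1

Consider the Markov chain defined by $V_{j0}=u_j$ and $V_{jk}=A_j(\xi_k,V_{j,k-1})$. One has $T_h^kC(u_1,u_2)=\mathrm E\{C(V_{1k},V_{2k})\}$. By (2), each $V_{jk}$ is a bounded martingale, so it converges a.s. and in $L^1$ to some $V_{j\infty}$.

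Let $\phi_j(u)=\mathrm E|A_j(\xi,u)-u|$. Monotonicity and (2) give $\mathrm E|A_j(\xi,u)-A_j(\xi,u')|=|u-u'|$, so $\phi_j$ is Lipschitz. Since

$$\mathrm E\{\phi_j(V_{jk})\}=\mathrm E|V_{j,k+1}-V_{jk}|\to0,$$

it follows that $V_{j\infty}\in\mathcal S_j$ a.s. Furthermore,

$$T_h^kC(u_1,u_2)\to\mathrm E\{C(V_{1\infty},V_{2\infty})\}. \tag{4}$$

Copulas are equi-Lipschitz, so the convergence is uniform and the limit is a copula. The limit is neutral because $T_h$ is continuous. It agrees with $C$ on $\mathcal S_1\times\mathcal S_2$ because a chain started there does not move. Finally, (4) shows that a neutral copula is determined by its values on $\mathcal S_1\times\mathcal S_2$. This proves (i).

If one of the sets $\mathcal S_j$ is $\{0,1\}$, all copulas agree on $\mathcal S_1\times\mathcal S_2$. Otherwise $u_1u_2$ and $\min(u_1,u_2)$ differ there. Hence (ii) follows from (i).

For (iii), let $(Y_{1,t-1},Y_{2,t-1})$ have distribution $C(\overline F_1,\overline F_2)$. Given $\xi_t=z$, the pair $(Y_{1t},Y_{2t})$ has distribution $C(F_{1z},F_{2z})$. Its unconditional distribution is therefore $(T_hC)(\overline F_1,\overline F_2)$, which gives the result. □

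## 3 Investigation of the bias for a vanishing bandwidth

### 3.1 Description of the limiting copula

From now on $h\to0$. A copula is called *asymptotically neutral* if $h^{-2}(T_hC-C)\to0$ uniformly on compact subsets of $(0,1)^2$.

Let $a_1,a_2$ be the functions in Assumption $\mathcal A_2$. They vanish at $0$ and $1$, and are extended by zero outside $[0,1]$. Since they are Hölder continuous of order 1/2, the theorem of [16] gives a unique strong solution to each of the equations

$$\mathrm dU_{jt}=a_j(U_{jt})\,\mathrm dW_t,\qquad U_{j0}=u_j\in[0,1],\qquad j=1,2. \tag{5}$$

Define $C^\star$ by (1). With $\mu_2=\int z^2K(z)\,\mathrm dz$ and $\partial_j$ the derivative in the $j$-th argument, let

$$\mathcal L=a_1(u_1)^2\,\partial_1^2+2a_1(u_1)a_2(u_2)\,\partial_1\partial_2+a_2(u_2)^2\,\partial_2^2 .$$

### 3.2 Main result

**Proposition 2** *Suppose that Assumptions $\mathcal A_1$–$\mathcal A_2$ hold and that at least one of $a_1,a_2$ has no zero in $(0,1)$. Then $C^\star$ is a copula, and the following statements hold.*

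*(i) For every $d\in(0,1)$ there exist $\epsilon,c,h_1>0$ such that, for all $h\le h_1$ and all copulas $C$ with $\|C-C^\star\|\ge d$,*

$$\sup_{[\epsilon,1-\epsilon]^2}|T_hC-C|\ge c\,h^2 .$$

*In particular, no copula other than $C^\star$ is asymptotically neutral, and every choice of neutral copulas $C_h^\star$ converges uniformly to $C^\star$.*

*(ii) If Assumption $\mathcal A_3$ also holds, then $C^\star$ is infinitely differentiable on $(0,1)^2$, solves $\mathcal LC^\star=0$, and is asymptotically neutral. If in addition Assumption $\mathcal A_2^\star$ holds, its bias is $O(h^4)$ uniformly on compact subsets of $(0,1)^2$.*

*(iii) If $a_2(u)\equiv a_1(u)$, then $C^\star=\min(u_1,u_2)$. If $a_2(1-u)\equiv-a_1(u)$, then $C^\star=\max(u_1+u_2-1,0)$.*

The two cases in (iii) are the degenerate ones excluded by Assumption $\mathcal A_3$. In these cases, (i) shows that no copula with a density is asymptotically neutral.

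The copula $C^\star$ depends neither on $K$ nor on $f_X$. Multiplying $a_1$ and $a_2$ by the same nonzero constant only changes the time scale in (5), and leaves $C^\star$ unchanged. Thus $C^\star$ reflects the relative shape of the two marginal effects and not their overall strength.

Combining Proposition 2 with Lemma 1 gives the following statement for serial data.

**Corollary 1** *Suppose that Assumptions $\mathcal A_1$–$\mathcal A_4$ hold, that $h\to0$ and that $nh^5/\log^4n\to\infty$. Then $C_{xh}-C=o_{\mathbb P}(h^2)$ uniformly on compact subsets of $(0,1)^2$ if and only if $C=C^\star$. If also Assumption $\mathcal A_2^\star$ holds, $h=n^{-1/9}$ and $C=C^\star$, then the error is $O_{\mathbb P}(n^{-4/9}\log^2n)$ on such subsets.*

Proposition 2 also tells when the two estimators have the same limit. In [15] and [2], where $nh^5\to\kappa^2$, the limits of $\sqrt{nh}(C_{xh}-C_x)$ and $\sqrt{nh}(\widetilde C_{xh}-C_x)$ are Gaussian with a common covariance. With dots denoting derivatives in $x$, their means are $\kappa\mu_2/2$ times

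$$\ddot H_x-\partial_1C_x\,\ddot F_{1x}-\partial_2C_x\,\ddot F_{2x}\qquad\text{and}\qquad\ddot C_x,$$

the functions of $(y_1,y_2)$ being evaluated at the conditional quantiles. (Proposition 2 of [2] prints $\ddot C_x$ in place of $\ddot H_x$; its proof gives the latter.) For a constant copula that is twice continuously differentiable on $(0,1)^2$, these two expressions reduce to $\mathcal LC$ and $0$. Hence, when those limit theorems apply to such a copula with $\kappa>0$ and Assumptions $\mathcal A_1$–$\mathcal A_3$ hold, the two limit laws coincide if and only if $C=C^\star$. None of the proofs below uses those theorems.

### 3.3 Proof of Proposition 2

Let $P_t\psi(u_1,u_2)=\mathrm E\{\psi(U_{1t},U_{2t})\}$ be the semigroup of (5). Four lemmas are needed.

**Lemma 2** *Under Assumptions $\mathcal A_1$–$\mathcal A_2$, the solutions of (5) stay in $[0,1]$. For every copula $C$ and every $t>0$, one has $\|T_h^kC-P_tC\|\to0$ as $h\to0$, where $k=\lfloor t/(\mu_2h^2)\rfloor$.*

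**Lemma 3** *Under Assumptions $\mathcal A_1$–$\mathcal A_2$, let $C$ be a copula that is twice continuously differentiable on $(0,1)^2$. Then, uniformly on compact subsets of $(0,1)^2$,*

$$T_hC-C=\tfrac12\mu_2h^2\,\mathcal LC+o(h^2).$$

*If moreover $C$ is smooth, $\mathcal LC=0$, and Assumptions $\mathcal A_2^\star$ and $\mathcal A_3$ hold, the right-hand side is $O(h^4)$.*

**Lemma 4** *Under Assumption $\mathcal A_2$, suppose that $a_1,a_2$ are infinitely differentiable on $(0,1)$. If $\psi$ is continuous on $[0,1]^2$ and $P_t\psi=\psi$ for all $t$, then $\mathcal L\psi=0$ in the sense of distributions on $(0,1)^2$.*

**Lemma 5** *Under Assumptions $\mathcal A_2$–$\mathcal A_3$, every distributional solution of $\mathcal L\psi=0$ on $(0,1)^2$ is infinitely differentiable.*

*Identification of $C^\star$.* Each $U_{jt}$ is a bounded martingale, so it has a limit $U_{j\infty}$ and $\mathrm E\int_0^\infty a_j(U_{jt})^2\,\mathrm dt\le1/4$. By continuity, $a_j(U_{j\infty})=0$ a.s. One of the two limits therefore belongs to $\{0,1\}$. It follows that $C(U_{1\infty},U_{2\infty})=U_{1\infty}U_{2\infty}$ for every copula $C$, and Itô's formula gives

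$$\lim_{t\to\infty}P_tC=\mathrm E(U_{1\infty}U_{2\infty})=C^\star. \tag{6}$$

By Lemma 2, $P_tC$ is a copula. Hence $C^\star$ is a copula and the convergence in (6) is uniform. The semigroup property then yields $P_tC^\star=C^\star$.

*Proof of (i).* The set of copulas is compact for $\|\cdot\|$, and neither $P_t$ nor $T_h^k$ increases distances. The convergences in (6) and in Lemma 2 are therefore uniform in $C$. One can thus choose $t$, and then $h_1$, such that for $k=\lfloor t/(\mu_2h^2)\rfloor$,

$$\|T_h^kC-C^\star\|\le d/8\qquad\text{for all copulas }C\text{ and all }h\le h_1. \tag{7}$$

In particular, every neutral copula $C_h^\star$ lies within $d/8$ of $C^\star$. Since $d$ is arbitrary, $C_h^\star\to C^\star$.

Let $\epsilon=d/8$ and $I_\epsilon=[\epsilon,1-\epsilon]^2$. Let $D=C-C'$ be a difference of two copulas with $\|D\|\ge3d/4$, and put

$$\delta=\sup_{I_\epsilon}|T_hD-D|,\qquad D_\ell=T_h^\ell D-D .$$

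By the Fréchet bounds, any two copulas differ by at most $\epsilon$ outside $I_\epsilon$, so $|D_\ell|\le2\epsilon$ there. On $I_\epsilon$, the identity $D_\ell=T_hD_{\ell-1}+(T_hD-D)$ gives $|D_\ell|\le\|D_{\ell-1}\|+\delta$. By induction, $\|D_k\|\le2\epsilon+k\delta$.

On the other hand, (7) implies $\|T_h^kD\|\le d/4$, so that $\|D_k\|\ge d/2$. Consequently $k\delta\ge d/4$, and hence

$$\sup_{I_\epsilon}|(T_hC-C)-(T_hC'-C')|\ge\frac{d\,\mu_2}{4t}\,h^2. \tag{8}$$

If $\|C-C^\star\|\ge d$, one may take for $C'$ a neutral copula, which exists by Proposition 1. This proves (i).

*Proof of (ii).* Since $P_tC^\star=C^\star$, Lemma 4 shows that $\mathcal LC^\star=0$ in the sense of distributions. Lemma 5 shows that $C^\star$ is smooth, and Lemma 3 gives the order of its bias.

*Proof of (iii).* In the first case, $u_1=u_2=u$ implies $U_{1t}=U_{2t}$ by pathwise uniqueness. Then (6) gives $C^\star(u,u)=\mathrm E(U_{1\infty}^2)=u$, which characterizes the upper Fréchet bound. In the second case, $u_2=1-u_1$ implies $U_{2t}=1-U_{1t}$. Then $C^\star(u,1-u)=0$, which characterizes the lower bound. □

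Inequality (8) shows that uniqueness does not require a constant copula. Consider two models with the same $f_X$, the same margins and the same increments $C_z-C_x$, but with different copulas at $x$. Their biases differ by the function in (8). At most one of them can therefore have a prescribed term of order $h^2$, such as that of the second estimator. Existence is not claimed in that generality.

## 4 Investigation of location models

### 4.1 Description of the model

Suppose that $Y_j=m_j(X)+\varepsilon_j$, as in Assumption $\mathcal A_5$. Let $G$ be the distribution function of the errors, with margins $G_j$ and marginal densities $g_j$. Put $\beta_j=m_j'(x)$ and $\lambda_j=g_j'/g_j$.

Since $g_j'$ is bounded, $g_j$ is bounded and tends to zero at infinity. A Taylor expansion shows that Assumption $\mathcal A_2$ holds with

$$a_j=-\beta_j\,g_j\circ G_j^{-1}.$$

The Hölder condition is met because $a_j$ has constant sign and $(a_j^2)'=2\beta_j^2\,g_j'\circ G_j^{-1}$ is bounded.

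Let $Q_j=\partial_j^2G-\lambda_j\,\partial_jG$. The smooth change of variables $u_j=G_j(y_j)$ gives, in the sense of distributions,

$$(\mathcal LC)(G_1,G_2)=\beta_1^2\,Q_1+2\beta_1\beta_2\,\partial_1\partial_2G+\beta_2^2\,Q_2. \tag{9}$$

### 4.2 Two characterizations

In the first statement, no regularity is required of the copula of the errors.

**Proposition 3** *Suppose that Assumptions $\mathcal A_1$ and $\mathcal A_5$ hold.*

*(i) Let the errors be bivariate normal with standard deviations $\sigma_1,\sigma_2$ and correlation $\rho\in(-1,1)$, and put $b_j=\beta_j/\sigma_j$. Then $C$ is asymptotically neutral if and only if*

$$\rho=\rho^\star:=\frac{2b_1b_2}{b_1^2+b_2^2}.$$

*(ii) Suppose that the assumptions hold at two points where the ratio $m_1'/m_2'$ takes different values. If $C$ is asymptotically neutral at both points, the errors are bivariate normal.*

*(iii) Let the errors be exchangeable and let $|\beta_1|\ne|\beta_2|$. Then $C$ is asymptotically neutral if and only if the errors are bivariate normal with correlation $2\beta_1\beta_2/(\beta_1^2+\beta_2^2)$.*

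Under the conditions of (iii), every Archimedean or Student copula thus leaves a bias of order at least $h^2$, whatever its parameter and whatever the common margin of the errors.

The second statement is the continuous-time counterpart of Proposition 1(iii). It identifies $C^\star$ through two Langevin diffusions driven by the same noise, a classical coupling (see [3]).

**Proposition 4** *Suppose that Assumptions $\mathcal A_1$, $\mathcal A_3$ and $\mathcal A_5$ hold, and that $\lambda_1,\lambda_2$ are Lipschitz. Then the system*

$$\mathrm d\zeta_{jt}=\tfrac12\beta_j^2\lambda_j(\zeta_{jt})\,\mathrm dt+\beta_j\,\mathrm dW_t,\qquad j=1,2,$$

*has exactly one stationary distribution, namely $C^\star(G_1,G_2)$.*

### 4.3 Proof of Proposition 3

When $G$ has a smooth density $g$, one has $Q_1=g_1(y_1)\,\partial_1\mathbb P(\varepsilon_2\le y_2\mid\varepsilon_1=y_1)$, and similarly for $Q_2$. For normal errors this gives $Q_1=-\rho(\sigma_2/\sigma_1)g$ and $Q_2=-\rho(\sigma_1/\sigma_2)g$. Let $\Phi$ be the standard normal distribution function and $\varphi_\rho$ the standard bivariate normal density with correlation $\rho$. Then (9) becomes

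$$\mathcal LC(u_1,u_2)=\{2b_1b_2-\rho(b_1^2+b_2^2)\}\,\varphi_\rho\{\Phi^{-1}(u_1),\Phi^{-1}(u_2)\}, \tag{10}$$

and (i) follows from Lemma 3.

For (ii), let $r\ne\tilde r$ be the two values of $m_1'/m_2'$. By Proposition 2(i), Lemma 4 and (9),

$$r^2Q_1+2r\,\partial_1\partial_2G+Q_2=0,\qquad \tilde r^2Q_1+2\tilde r\,\partial_1\partial_2G+Q_2=0 \tag{11}$$

in the sense of distributions. The sum of these equations has smooth coefficients and principal part $(r\partial_1+\partial_2)^2+(\tilde r\partial_1+\partial_2)^2$, which is elliptic. Hence $G$ is smooth, with density $g=\partial_1\partial_2G$.

Subtracting the equations gives $(r+\tilde r)Q_1=-2g$, so that $r+\tilde r\ne0$. Therefore $Q_j=-\gamma_jg$, where

$$\gamma_1=\frac2{r+\tilde r}\ne0,\qquad\gamma_2=\frac{2r\tilde r}{r+\tilde r}\ne0,\qquad\gamma_1\gamma_2\ne1 .$$

Differentiating $Q_1$ in $y_2$ and $Q_2$ in $y_1$ yields $\partial_1g+\gamma_1\partial_2g=\lambda_1g$ and $\gamma_2\partial_1g+\partial_2g=\lambda_2g$. Equivalently,

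$$\partial_1g=\frac{\lambda_1(y_1)-\gamma_1\lambda_2(y_2)}{1-\gamma_1\gamma_2}\,g,\qquad \partial_2g=\frac{\lambda_2(y_2)-\gamma_2\lambda_1(y_1)}{1-\gamma_1\gamma_2}\,g .$$

Along any line, $g$ thus solves a homogeneous linear differential equation. If it vanished at one point it would vanish everywhere, so $g>0$.

Equality of the mixed derivatives of $\log g$ now gives $\gamma_1\lambda_2'(y_2)=\gamma_2\lambda_1'(y_1)$ for all $y_1,y_2$. Both sides are constant, so $\lambda_1$ and $\lambda_2$ are affine and $\log g$ is a quadratic polynomial. Being integrable, $g$ is a normal density.

For (iii), asymptotic neutrality gives the first equation in (11) with $r=\beta_1/\beta_2$. Exchanging the coordinates gives the second one with $\tilde r=1/r\ne r$. The errors are therefore normal, with $\sigma_1=\sigma_2$. The value of the correlation and the converse follow from (i). □

### 4.4 Proof of Proposition 4

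The $j$-th equation has the unique stationary distribution $G_j$. Start the system from any law with margins $G_1,G_2$. The time averages of its laws keep these margins and are therefore tight. Since the system is Feller, any limit point is stationary.

Let $\Gamma$ be the distribution function of any stationary law; its margins are $G_1,G_2$. For a smooth compactly supported $\varphi$, put $\psi(y_1,y_2)=\int_{y_1}^\infty\int_{y_2}^\infty\varphi$ and

$$\chi=(\beta_1\partial_1+\beta_2\partial_2)^2\psi+\sum_{j=1}^2\beta_j^2\lambda_j\,\partial_j\psi .$$

The function $\chi$ is bounded, because $\partial_j\psi=0$ for large $|y_j|$. Itô's formula and stationarity give $\int\chi\,\mathrm d\Gamma=0$.

Now $\chi$ vanishes when either coordinate is large and positive, and $\partial_1\partial_2\chi$ has compact support. By Fubini's theorem,

$$0=\int\Gamma\,\partial_1\partial_2\chi=\int\Gamma\,\Big\{(\beta_1\partial_1+\beta_2\partial_2)^2\varphi+\sum_{j=1}^2\beta_j^2\,\partial_j(\lambda_j\varphi)\Big\}.$$

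In view of (9), the copula of $\Gamma$ is a distributional solution of $\mathcal LC=0$. It is smooth by Lemma 5 and asymptotically neutral by Lemma 3. By Proposition 2(i), it equals $C^\star$. □

## 5 Behavior of the bias in a Gaussian autoregressive model

In the simulations of [2], $(Y_{1t},Y_{2t},X_t)$ is a first-order autoregression whose stationary law is standard normal with correlations $\rho_{12},\rho_{23},\rho_{13}$. This is a location model with normal errors, in which

$$b_j=\frac{\rho_{j3}}{\sqrt{1-\rho_{j3}^2}},\qquad\rho=\frac{\rho_{12}-\rho_{13}\rho_{23}}{\sqrt{(1-\rho_{13}^2)(1-\rho_{23}^2)}} .$$

Let $\Delta=(b_1^2+b_2^2)(\rho^\star-\rho)$. By Lemma 3 and (10), the leading term of the bias is $\mu_2h^2\Delta\,\varphi_\rho\{\Phi^{-1}(u_1),\Phi^{-1}(u_2)\}/2$. The integral of its square over $[0,1]^2$ is

$$\frac{\mu_2^2h^4\Delta^2}{16\pi^2\sqrt{(1-\rho^2)(9-\rho^2)}}. \tag{12}$$

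**Table 1** Values of $\rho$, $\rho^\star$ and $\Delta$, computed from the formulas above. The first four rows are the designs of [2].

| $(\rho_{12},\rho_{23},\rho_{13})$ | $\rho$ | $\rho^\star$ | $\Delta$ |
|---|---|---|---|
| $(.9,\ .8,\ .8)$ | 0.722 | 1 | 0.988 |
| $(-.9,\ .8,\ -.8)$ | −0.722 | −1 | −0.988 |
| $(.8,\ .1,\ .1)$ | 0.798 | 1 | 0.004 |
| $(.1,\ .1,\ .1)$ | 0.091 | 1 | 0.018 |
| $(.8,\ .6,\ .8)$ | 0.667 | 0.855 | 0.440 |
| $(300/337,\ .6,\ .8)$ | 0.855 | 0.855 | 0 |
| $(.95,\ .6,\ .8)$ | 0.979 | 0.855 | −0.292 |

For the first two designs, with the triweight kernel ($\mu_2=1/9$) and $h=1$, expression (12) equals $0.38\times10^{-4}$. The integrated squared biases reported in [2] for $n=1000$ independent observations are $0.218\times10^{-4}$ and $0.443\times10^{-4}$.

All four designs of [2] have $|\rho_{13}|=|\rho_{23}|$, so that $C^\star$ is a Fréchet bound and $\Delta$ cannot vanish. In the last three rows of Table 1, the covariate has a strong positive effect on both responses. The dependence is nevertheless overstated in the first of these rows, free of leading bias in the second, and understated in the third.

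## References

1. Alsina, C., Damas, A., Quesada, J.J.: Some functionals for copulas. Internat. J. Math. Math. Sci. **14**, 45–54 (1991)
2. Bouezmarni, T., Camirand Lemyre, F., Quessy, J.-F.: A note on the large-sample behavior of two estimators of the conditional copula under serial data. Manuscript
3. Chen, M.-F., Li, S.-F.: Coupling methods for multidimensional diffusion processes. Ann. Probab. **17**, 151–177 (1989)
4. Dubins, L.E., Freedman, D.A.: Invariant probabilities for certain Markov processes. Ann. Math. Statist. **37**, 837–848 (1966)
5. Durante, F., Klement, E.P., Quesada-Molina, J.J., Sarkoci, P.: Remarks on two product-like constructions for copulas. Kybernetika **43**, 235–244 (2007)
6. Fredricks, G.A., Nelsen, R.B., Rodríguez-Lallena, J.A.: Copulas with fractal supports. Insurance Math. Econom. **37**, 42–48 (2005)
7. Gijbels, I., Omelka, M., Veraverbeke, N.: Partial and average copulas and association measures. Electron. J. Stat. **9**, 2420–2474 (2015)
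8. Gijbels, I., Veraverbeke, N., Omelka, M.: Conditional copulas, association measures and their applications. Comput. Statist. Data Anal. **55**, 1919–1932 (2011)
9. Hörmander, L.: Hypoelliptic second order differential equations. Acta Math. **119**, 147–171 (1967)
10. Justus, V.L., Vieira, F.F.: Covariate-adjusted statistical dependence representation through partial copulas: bounds and new insights. arXiv:2603.10941 (2026)
11. Patton, A.J.: Modelling asymmetric exchange rate dependence. Internat. Econom. Rev. **47**, 527–556 (2006)
12. Portier, F., Segers, J.: On the weak convergence of the empirical conditional copula under a simplifying assumption. J. Multivariate Anal. **166**, 160–181 (2018)
13. Rio, E.: Asymptotic theory of weakly dependent random processes. Springer, Berlin (2017)
14. Stroock, D.W., Varadhan, S.R.S.: Multidimensional diffusion processes. Springer, Berlin (1979)
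15. Veraverbeke, N., Omelka, M., Gijbels, I.: Estimation of a conditional copula and association measures. Scand. J. Stat. **38**, 766–780 (2011)
16. Yamada, T., Watanabe, S.: On the uniqueness of solutions of stochastic differential equations. J. Math. Kyoto Univ. **11**, 155–167 (1971)

## A Assumptions

$\mathcal A_1$. The kernel $K$ is a bounded symmetric density that vanishes outside $[-1,1]$. On a neighborhood $J$ of $x$, the covariate has a continuous positive density $f_X$. For $z\in J$, the distribution functions $F_{1z},F_{2z}$ are continuous and $C_z=C$.

$\mathcal A_2$. For $j=1,2$, there is a function $a_j$, Hölder continuous of order 1/2 on $[0,1]$, such that as $z\to x$,

$$\sup_{y\in\mathbb R}\left|F_{jz}(y)-F_{jx}(y)-(z-x)\,a_j\{F_{jx}(y)\}\right|=o(|z-x|).$$

Letting $y\to\pm\infty$ shows that $a_j(0)=a_j(1)=0$.

$\mathcal A_2^\star$. The density $f_X$ is Lipschitz on $J$. The first three derivatives of $z\mapsto F_{jz}(y)$ exist and are bounded on $J\times\mathbb R$.

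$\mathcal A_3$. The functions $a_1,a_2$ are real analytic and have no zero on $(0,1)$. Neither $a_2(u)\equiv a_1(u)$ nor $a_2(1-u)\equiv-a_1(u)$ holds.

$\mathcal A_4$. One has $\alpha(r)=O(r^{-2})$. The pairs $(X_0,X_r)$, $r\ge1$, have densities on $J^2$ that are bounded uniformly in $r$.

$\mathcal A_5$. One has $Y_j=m_j(X)+\varepsilon_j$, where $(\varepsilon_1,\varepsilon_2)$ is independent of $X$. Each $m_j$ has a nonzero derivative at $x$. Each $\varepsilon_j$ has a positive, infinitely differentiable density $g_j$ on $\mathbb R$, and $g_j'$ is bounded.

## B Proofs

### B.1 Proof of Lemma 1

Below, $c$ is a constant that does not depend on $n$ or $h$. Let $\phi$ be one of the functions $K(z)$, $z_+K(z)$, $z_-K(z)$ and $z^2K(z)$, so that $0\le\phi\le K$. For a Borel set $R\subset\mathbb R^2$, put

$$M(R)=\frac1{nh}\sum_{i=1}^n\phi(Z_i)\,\mathbb I\{(Y_{1i},Y_{2i})\in R\}.$$

Let $|\psi|\le1$ and $\eta_i=\phi(Z_i)\psi(Y_{1i},Y_{2i})$. Then $\mathrm{Var}(\eta_0)\le ch$. The bound on the joint densities and the covariance inequality for bounded mixing variables give $|\mathrm{Cov}(\eta_0,\eta_r)|\le c\min(h^2,r^{-2})$. Hence $\mathrm{Var}(\sum_i\eta_i)\le cnh$.

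Take $\psi=\sum_{R\in\mathcal R}\pm\mathbb I_R$ for a finite partition $\mathcal R$, and average over independent random signs, a device used in [13]. This gives

$$\sum_{R\in\mathcal R}\mathrm{Var}\{M(R)\}\le\frac c{nh}. \tag{13}$$

Choose $m$ with $\sqrt{nh}\le2^m<2\sqrt{nh}$. For $p=0,\dots,m$, cut the $j$-th axis at the quantiles $\overline F_j^{-1}(i2^{-p})$, $0<i<2^p$. Taking products gives $(m+1)^2$ partitions of the plane. A lower quadrant with its corner on the finest grid, completed by $\pm\infty$, is a disjoint union of rectangles, with at most one from each partition. By (13), the expected maximum of $|M-\mathrm EM|$ over such quadrants is at most $c(m+1)^2(nh)^{-1/2}$.

Since $\phi(z)f_X(x+hz)\le c\,w_h(z)$, the values of $\mathrm EM$ at neighboring grid quadrants differ by at most $c2^{-m}$. By monotonicity, the supremum of $|M-\mathrm EM|$ over all lower quadrants is $O_{\mathbb P}(r_n)$, where $r_n=(nh)^{-1/2}\log^2(nh)$.

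The function $H_{xh}$ is a rational expression in the values of these four measures on quadrants and on the whole plane. The function $\overline H$ is the same expression in their expectations, and $s_0s_2-s_1^2$ is bounded away from zero. Therefore

$$e_n:=\|H_{xh}-\overline H\|=O_{\mathbb P}(r_n).$$

Finally, let $\hat y_j=F_{jxh}^{-1}(u_j)$. One has $F_{jxh}(\hat y_j-)\le u_j\le F_{jxh}(\hat y_j)$, and $\overline F_j$ is continuous, so $|\overline F_j(\hat y_j)-u_j|\le e_n$. Because $\overline H=(T_hC)(\overline F_1,\overline F_2)$ and copulas are 1-Lipschitz in each argument, $\|C_{xh}-T_hC\|\le3e_n$. □

### B.2 Proof of Lemma 2

Since $\mathrm EZ=0$ and $|Z|\le1$, Assumption $\mathcal A_2$ gives $\|\overline F_j-F_{jx}\|=o(h)$. Applying the assumption again at $y=\overline F_j^{-1}(u)$ shows that

$$\Delta_j(u):=A_j(\xi,u)-u=hZ\,a_j(u)+o(h), \tag{14}$$

uniformly in $u\in[0,1]$ and in $Z$. Set $\Delta_j(u)=0$ outside $[0,1]$, so that the chain of Section 2.3 is defined on $\mathbb R^2$. Its increments are $O(h)$, they have mean zero by (2), and

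$$\frac{\mathrm E\{\Delta_i(u_i)\Delta_j(u_j)\}}{\mu_2h^2}\to a_i(u_i)a_j(u_j)$$

uniformly, because $\mathrm EZ^2\to\mu_2$.

One now uses Theorem 11.2.3 of [14], in the following form. Consider centered Markov chains whose time steps and jump sizes tend to zero, and whose covariances per unit time converge uniformly to a bounded continuous matrix. If the martingale problem for that matrix is well posed, the chains converge weakly to its solution.

Here the martingale problem is that of (5), and it is well posed by existence and pathwise uniqueness. With time step $\mu_2h^2$, it follows that $(V_{1k},V_{2k})$ converges in law to $(U_{1t},U_{2t})$. The limit therefore takes values in $[0,1]^2$, and $T_h^kC\to P_tC$ pointwise. The convergence is uniform because the functions $T_h^kC$ are copulas. □

### B.3 Proof of Lemma 3

Expand $C(u_1+\Delta_1,u_2+\Delta_2)$ to second order around a point of a compact subset of $(0,1)^2$, and take expectations. The linear term vanishes exactly, by (2). In view of (14), the quadratic term is $\mu_2h^2\mathcal LC/2+o(h^2)$ and the remainder is $o(h^2)$.

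Under Assumption $\mathcal A_2^\star$, one has $\|\overline F_j-F_{jx}\|=O(h^2)$ and $w_h=K\{1+O(h)\}$. The latter implies $\mathrm EZ^3=O(h)$. Since $a_j$ is locally Lipschitz on $(0,1)$, Equation (14) sharpens to

$$\Delta_j(u)=hZ\,a_j(u)+\tfrac12h^2(Z^2-\mathrm EZ^2)\,\ddot F_{jx}\{\overline F_j^{-1}(u)\}+O(h^3),$$

locally uniformly. It follows that $\mathrm E(\Delta_i\Delta_j)=h^2\,\mathrm E(Z^2)\,a_ia_j+O(h^4)$, and that all third moments are $O(h^4)$. An expansion of $C$ to third order then gives

$$T_hC-C=\tfrac12h^2\,\mathrm E(Z^2)\,\mathcal LC+O(h^4),$$

which proves the second assertion. □

### B.4 Proof of Lemma 4

Let $\varphi$ be smooth with support in $(2\epsilon,1-2\epsilon)^2$. Choose smooth functions $\tilde a_j$, compactly supported in $(0,1)$, that agree with $a_j$ on $[\epsilon,1-\epsilon]$. Let $\widetilde P_t$ be the semigroup of (5) with these coefficients.

When driven by the same Brownian motion, the two diffusions coincide until they leave $[\epsilon,1-\epsilon]^2$. From a point in the support of $\varphi$, this happens before time $t$ with probability $O(t^2)$, by the Burkholder inequality for fourth moments. Hence $\widetilde P_t\psi-\psi=O(t^2)$ uniformly on that support.

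Let $\mathcal L^*$ be the formal adjoint of $\mathcal L$. For a polynomial $q$, the function $\widetilde P_sq$ is smooth and solves Kolmogorov's backward equation. Integration by parts gives

$$\int\varphi\,(\widetilde P_tq-q)=\frac12\int_0^t\int(\mathcal L^*\varphi)\,\widetilde P_sq\;\mathrm ds .$$

By uniform approximation, this identity also holds with $q=\psi$. Dividing by $t$ and letting $t\to0$ yields $\int\psi\,\mathcal L^*\varphi=0$. □

### B.5 Proof of Lemma 5

Put $B_j=a_j(u_j)\partial_j$. Then $\mathcal L=B^2-B_0$, where

$$B=B_1+B_2,\qquad B_0=a_1'(u_1)B_1+a_2'(u_2)B_2 .$$

By Theorem 1.1 of [9], all distributional solutions are smooth provided that $B$, $B_0$ and their iterated brackets span $\mathbb R^2$ at each point of $(0,1)^2$. Bracketing $B_0$ with $B$ a total of $k$ times gives

$$(B_1^ka_1')\,B_1+(B_2^ka_2')\,B_2 .$$

The fields $B_1$ and $B_2$ are linearly independent everywhere in $(0,1)^2$. The condition can therefore fail at a point only if $B_1^ka_1'=B_2^ka_2'$ there for all $k\ge0$.

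Suppose that this happens, and let $\{u_1(\tau),u_2(\tau)\}$ be the maximal integral curve of $B$ in $(0,1)^2$ that passes through the point at $\tau=0$. The function

$$a_1'\{u_1(\tau)\}-a_2'\{u_2(\tau)\}=\frac{\mathrm d}{\mathrm d\tau}\log\left|\frac{a_1\{u_1(\tau)\}}{a_2\{u_2(\tau)\}}\right|$$

is analytic, and all its derivatives vanish at $0$. Thus $a_1(u_1)/a_2(u_2)$ is a nonzero constant along the curve, which is consequently a line segment parallel to neither axis.

Since $B$ has no zero in the open square, both ends of the segment lie on the boundary. At each end, one of $a_1(u_1)$ and $a_2(u_2)$ vanishes, and hence both do. Each end is therefore a corner, and the segment is a diagonal of the square. The main diagonal gives $a_2(u)\equiv a_1(u)$, and the other one gives $a_2(1-u)\equiv-a_1(u)$. Both are excluded by Assumption $\mathcal A_3$. □
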